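# Which Examples Can Be Deleted? Sharp Limits on Decision-Preserving Acquisition for Ridge and Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-preserving acquisition (DPA) seeks a small training subset on which retrained candidates yield the same winner in every validation scenario, with a fixed share of each original margin. We determine how much any method can delete when the candidates are $M$ linear models with different $\ell_2$ penalties. We use the training objective of the DPA paper, which normalizes by the pool size $N$. The pool and the $T$ scenarios are drawn independently from fixed, positive, light-tailed densities. The dimension is fixed and exceeds $M$, and the population solutions are linearly independent.

For logistic regression with $M\ge2$, ridge regression with $M\ge3$, and large $N$ and $T$, the largest number of deletable examples is, in probability, of order

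$$Q=N\,T^{-(M-1)/(M+1)},$$

provided $Q\ge C\log N$. Once $Q\le c\log N$, no proper subset preserves the decisions. Two ridge candidates are an exception: an $O(\lambda_1+\lambda_2)$ fraction of the pool suffices whenever $T=o(N/\log N)$.

## 1 Introduction

Choosing a regularization strength is a routine model-selection task, and the best choice often differs between evaluation slices. The paper *Which Examples Preserve Decisions?* (Anonymous), which we call the source, asks how much training data is needed to reproduce all of these choices. It names the problem decision-preserving acquisition, proves it NP-hard, and proposes a verified local search, VERDICT. With at most ten scenarios, VERDICT retains between 2% and 62% of the data.

The source gives no bound on the size of the best design. A better search might therefore compress much further, and might keep doing so as scenarios are added. We show that, for the source's convex objective and typical data, compression must vanish as scenarios accumulate. We also find the exact rate.

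The obstruction comes from training several candidates on the same subset. A set of examples can be deleted without moving one model if their gradients cancel. By convexity, the gradients can cancel at two models only if each deleted example has the same gradient at both. Deletion is therefore confined to examples on which all candidates nearly agree, and these lie near a subspace of codimension $M-1$.

**Contributions.** All results use the source's objective, normalized by $N$.

- **A sharp deletion law.** For nondegenerate random protocols in fixed dimension, with at least two logistic or three ridge candidates, the optimal deletable fraction is of order $T^{-(M-1)/(M+1)}$ until about $\log N$ deletable examples remain. It then drops to zero (Theorem 4.3).
- **A bound for arbitrary pools.** For at least three nondegenerate ridge candidates and Gaussian single-example scenarios, every feasible design, even a fractional one, deletes normalized disagreement $O(d\log T/T)$ (Theorem 4.4). The pool need not be random.
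- **An exception at two ridge candidates.** For random pools and small penalties, we construct a fractional design of small mass that *enlarges* the margin in every possible scenario (Theorem 4.5). Thus three ridge candidates are necessary for the deletion law.

## 2 Related work

### 2.1 Subset selection and its limits

Gradient-matching coresets (Mirzasoleiman et al., 2020) and influence-based subsampling for model selection (Raj et al., 2020) construct useful subsets. Hanneke et al. (2025) prove worst-case bounds for a single empirical risk minimizer; for example, $2d$ freely weighted points recover a least-squares optimum. David et al. (2016) rule out exact compression of the sample mean to half the sample. Inane et al. (2026) show that a selector may be unable to identify a good subset from limited validation data. Our bounds concern the existence of a subset, hold for typical instances, and require only winners and margins to be preserved.

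### 2.2 Teaching and robustness to deletion

The closest work in spirit is on machine teaching. Liu & Zhu (2016) derive lower bounds on teaching sets from KKT conditions, including a bound that grows with the penalty. Zhu et al. (2017) study the added difficulty of teaching different learners with one training set. Their teachers construct examples for a target parameter, whereas DPA deletes from a given pool. Broderick et al. (2020) and Azar et al. (2025) ask whether *some* small deletion changes a conclusion. We show when *every* deletion violates the decision constraints.

### 2.3 Techniques

Our lower bound uses the sample-compression observation that omitted examples are independent of the model trained without them (Littlestone & Warmuth, 1986). Locating a parameter from random comparisons is familiar from one-bit sensing (Jacques et al., 2013). Our construction adapts the pigeonhole step of partial coloring (Beck, 1981; Spencer, 1985). Its logarithmic threshold reflects the exponential precision of random subset sums (Lueker, 1998).

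## 3 Problem Setup

**Pool and Candidates.** The pool consists of $z_i=(x_i,y_i)$, $i\le N$, with $x_i\in\mathbb R^d$. The loss is $\ell(w;z)=\phi(w^\top x,y)$, where either

$$\phi(p,y)=\tfrac12(p-y)^2,\ \ y\in\mathbb R,\qquad\text{or}\qquad \phi(p,y)=\log(1+e^{-yp}),\ \ y\in\{\pm1\}.$$

Primes on $\phi$ denote derivatives in $p$. The candidates have distinct penalties $\lambda_1,\dots,\lambda_M>0$. As in Section 4.1 of the source, a design $\alpha\in[0,1]^N$ trains candidate $m$ by minimizing

$$L_m(w;\alpha)=\frac{\lambda_m}{2}\|w\|^2+\frac1N\sum_{i=1}^N\alpha_i\,\ell(w;z_i)\tag{1}$$

over $\mathbb R^d$. Write $W(\alpha)=(w_m(\alpha))_m$ for the minimizers and $\widehat W=W(\mathbf 1)$ for the full-data models. A design is *integral* if $\alpha\in\{0,1\}^N$.

**Scenarios and Margins.** A scenario $\zeta$ is a batch of $s$ validation examples, and $F(w;\zeta)$ is their total loss. Under a tuple $W$, the winner $m$ minimizes $F(w_m;\zeta)$, with deterministic tie-breaking. Its lead over the runner-up is $\mathrm{gap}(W;\zeta)$. Fix $\eta\in(0,1)$. A tuple $V$ **respects** $\zeta$ relative to $W$ if

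$$F(v_j;\zeta)-F(v_m;\zeta)\ge\eta\,\mathrm{gap}(W;\zeta)\qquad\text{for all }j\ne m.$$

A design is **feasible** if $W(\alpha)$ respects all $T$ scenarios relative to $\widehat W$. This is the source's margin protocol. Let $\mathrm{Del}$ be the largest number of examples deleted by a feasible integral design.

**Assumption 3.1** (Random Protocol).

(a) The pool examples are i.i.d. The scenarios are i.i.d., independent of the pool, and have $s\ge2$. The law of a pool example and the joint law of a scenario each have a continuous, strictly positive density bounded by $Ce^{-c\|\cdot\|^2}$. The base measure is Lebesgue measure, with counting measure on binary labels.

(b) We have $M<d$, and the population minimizers $w_m^\circ$ of $\frac{\lambda_m}2\|w\|^2+\mathbb E\,\ell(w;z)$ are linearly independent.

**Assumption 3.2** (Enough Candidates). We have $M\ge2$ for logistic loss and $M\ge3$ for squared loss.

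**Example 3.3** (Gaussian Data). Let all examples be i.i.d. with $x\sim N(0,\Sigma)$. Let labels follow a Gaussian-noise linear model or a logistic model with parameter $\theta$. Suppose $\Sigma\succ0$ has distinct eigenvalues and $\theta$ is orthogonal to none of its eigenvectors. Then Assumption 3.1 holds for every $s\ge2$ and every set of $M<d$ distinct penalties (Appendix A.1).

Unless stated otherwise, constants may depend on $d,M,s,\eta$, the penalties, the two laws, and the failure probability. They never depend on $N$ or $T$.

## 4 Disagreement and the Limits of Preservation

### 4.1 A Consequence of the KKT Conditions

Define the **disagreement** of a tuple $V$ on an example by

$$\mathrm{dis}(z;V)=\sum_{m=2}^M\big\langle\nabla\ell(v_m;z)-\nabla\ell(v_1;z),\,v_m-v_1\big\rangle .$$

Convexity makes every term nonnegative, so disagreement cannot cancel between examples. For squared loss it equals $\sum_m(x^\top(v_m-v_1))^2$.

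**Lemma 4.1** (Deletion Inequality). *Suppose the candidates share a differentiable convex loss, and all objectives are $\mu$-strongly convex and $\Lambda$-smooth. The regularizers are otherwise arbitrary. For $\alpha\in[0,1]^N$ and either choice $V\in\{\widehat W,W(\alpha)\}$,*

$$\mu\|w_m(\alpha)-\widehat w_m\|\le\Big\|\frac1N\sum_i(1-\alpha_i)\nabla\ell(v_m;z_i)\Big\|\le\Lambda\|w_m(\alpha)-\widehat w_m\|,\tag2$$

$$\frac1N\sum_i(1-\alpha_i)\,\mathrm{dis}(z_i;V)\le2\Lambda\max_m\|w_m(\alpha)-\widehat w_m\|\sum_m\|v_m-v_1\|.\tag3$$

*Proof.* By optimality, the vector in (2) is $-\nabla L_m(\widehat w_m;\alpha)$ when $V=\widehat W$, and $\nabla L_m(w_m(\alpha);\mathbf 1)$ when $V=W(\alpha)$. Each is the gradient of an objective at distance $\|w_m(\alpha)-\widehat w_m\|$ from its minimizer, which gives (2). Subtract the vectors for $m$ and $1$, take the inner product with $v_m-v_1$, and sum over $m$ to get (3). ∎

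### 4.2 Winner Maps Locate the Candidates

DPA does not explicitly ask for parameters to be preserved. The next result shows that a large winner map forces this.

**Proposition 4.2** (Localization). *Under Assumptions 3.1 and 3.2, fix $\delta>0$. For all sufficiently large $N$ and $T$, with probability at least $1-\delta$, every $\alpha\in[0,1]^N$ satisfies*

$$\|W(\alpha)-\widehat W\|\le c/T\ \Longrightarrow\ \alpha\text{ is feasible}\ \Longrightarrow\ \|W(\alpha)-\widehat W\|\le C/T.$$

The proof is in Appendix A.2.

### 4.3 The Deletion Law

**Theorem 4.3** (Sharp Limit on Deletion). *Under Assumptions 3.1 and 3.2, let $Q=NT^{-(M-1)/(M+1)}$. For each $\delta>0$ there are $c,C,N_0>0$ such that, for all $N,T\ge N_0$, the following hold with probability at least $1-\delta$:*

1. *$\mathrm{Del}\le CQ$.*
2. *If $Q\ge C\log N$, then $\mathrm{Del}\ge cQ$.*
3. *If $Q\le c\log N$, then $\mathrm{Del}=0$.*

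For example, three candidates force every method to retain a $1-O(T^{-1/2})$ fraction. The full pool becomes the only feasible subset at $T\asymp(N/\log N)^2$.

To see where the exponent comes from, put $k=M-1$. Deleting a fraction $f$ requires going a distance of about $f^{1/k}$ from the subspace on which all candidates agree. This costs disagreement $f^{1+2/k}$, against a budget of $1/T$. The remaining components of the deleted gradients must also cancel. For very large $T$ they must do so to polynomial precision, which takes about $\log N$ examples. The proofs are in Appendices A.3 and A.4.

### 4.4 Arbitrary Pools and Dependence on Dimension

**Theorem 4.4** (Arbitrary Pools). *Take squared loss, $M\ge3$, and any fixed pool. Let the $T\ge2$ scenarios be i.i.d. single examples with $x\sim N(0,\Sigma)$, $\Sigma\succ0$, and $y\mid x\sim N(\theta^\top x,\sigma^2)$, $\sigma>0$. Assume the matrix $\Gamma_{mj}=(\widehat w_m-\theta)^\top\Sigma(\widehat w_j-\theta)$ is nonsingular. Put*

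$$\varepsilon=\frac{d\log T+\log(1/\delta)}{T},\qquad \Lambda_\Sigma=\Big\|\Sigma^{-1/2}\Big(\frac1N\sum_ix_ix_i^\top+\lambda_{\max}I\Big)\Sigma^{-1/2}\Big\|.$$

*There is a constant $C$, depending only on $M,\Gamma,\sigma$, such that if $C\varepsilon\le1$, then with probability at least $1-\delta$ every feasible $\alpha\in[0,1]^N$ satisfies*

$$\frac1N\sum_i(1-\alpha_i)\,\mathrm{dis}(z_i;\widehat W)\le C\Lambda_\Sigma\,\varepsilon .$$

Sorting the pool by disagreement turns this into a lower bound on $\sum_i\alpha_i$. It applies to the source's relaxed inverse KKT system as well as to subsets. The proof is in Appendix A.5.

### 4.5 Two Ridge Candidates

**Theorem 4.5** (The Exception). *Take squared loss and $M=2$, under Assumption 3.1. There is a constant $K$, depending only on the pool law, with the following property. If $\rho=K(\lambda_1+\lambda_2)\le\frac12$, then with probability tending to one as $N\to\infty$:*

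1. *Some design with all $\alpha_i\le2\rho$ multiplies the loss difference between the candidates by exactly $1/\rho$ in every possible scenario.*
2. *If $T=o(N/\log N)$, some feasible integral design retains at most $2\rho N$ examples.*

The proof is in Appendix A.6. In Example 3.3 with $d\ge4$ and $1\ll T\ll N/\log N$, two sufficiently small penalties thus allow 99% of the pool to be deleted. Adding any fixed third penalty reduces the deletable fraction to $\Theta(T^{-1/2})$.

## 5 Discussion and Limitations

**What better search can achieve.** Theorem 4.3 bounds the global optimum, so it applies to every proposal rule and every verification budget. The matching subset is built from the pool and the number $T$ alone. In this regime, inspecting the scenarios improves the number of deletions by at most a constant factor.

**Role of the normalization.** The obstruction depends on keeping the factor $1/N$ and the penalties fixed, with $\alpha_i\le1$. This is the source's formulation, and is equivalent to training on a summed loss with fixed penalties. If (1) were normalized by $\sum_i\alpha_i$, uniform fractional weights would reproduce every model. Our results give a reason to allow such rescaling when many scenarios must be preserved.

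**Scope and limitations.** The sharp law is asymptotic in fixed dimension, and its constants deteriorate when the candidates are nearly dependent. It does not contradict the source's experiments, which use at most ten scenarios. The matching construction is existential. We do not treat multiclass or hinge losses, or candidates with different feature maps.

## 6 Conclusion

Under the DPA objective, a shared deletion is limited by the disagreement between candidates on the deleted examples. For nondegenerate random protocols with at least two logistic or three ridge candidates, this determines the optimal compression up to constants, including the point at which it becomes impossible.

## References

Anonymous. Which examples preserve decisions? Verified inverse design for model selection. Under review.

E. Azar, M. J. Feldman, and B. Nadler. Robustness of OLS to sample removals: Theoretical analysis and implications. arXiv:2512.23069, 2025.

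J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1981.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

T. Broderick, R. Giordano, and R. Meager. An automatic finite-sample robustness metric. arXiv:2011.14999, 2020.

O. David, S. Moran, and A. Yehudayoff. On statistical learning via the lens of compression. arXiv:1610.03592, 2016.

S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. *COLT*, 2025.

A. M. Inane, M. Haghifam, G. K. Dziugaite, and I. Mitliagkas. Towards faithful data selection: Statistical limits and scalable algorithms. arXiv:2610.30442, 2026.

L. Jacques, J. Laska, P. Boufounos, and R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Transactions on Information Theory*, 2013.

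N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

J. Liu and X. Zhu. The teaching dimension of linear learners. *JMLR*, 2016.

G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 1998.

B. Mirzasoleiman, J. Bilmes, and J. Leskovec. Coresets for data-efficient training of machine learning models. *ICML*, 2020.

A. Raj, C. Musco, L. Mackey, and N. Fusi. Model-specific data subsampling with influence functions. arXiv:2010.10218, 2020.

J. Spencer. Six standard deviations suffice. *Transactions of the AMS*, 1985.

X. Zhu, J. Liu, and M. Lopes. No learner left behind: On the complexity of teaching multiple learners simultaneously. *IJCAI*, 2017.

# A Proofs

## A.1 Preliminaries

Put $k=M-1$. Under Assumption 3.1, let $\mathcal N$ be a small closed ball around $W^\circ$ in which all tuples are linearly independent. We shrink it finitely many times below.

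**Regularity of the pool.** With probability tending to one, $N^{-1}\sum_i(1+\|z_i\|^2)\le C$. On this event, Lemma 4.1 applies with constant $\mu$ and $\Lambda$. Also $\|W(\alpha)\|\le R$ for a constant $R$ and all $\alpha$, because $\|w_m(\alpha)\|\le\|\nabla L_m(0;\alpha)\|/\lambda_m$. By the law of large numbers,

$$\|\widehat w_m-w_m^\circ\|\le\|\nabla L_m(w_m^\circ;\mathbf 1)\|/\lambda_m\to0$$

in probability.

**Verification of Example 3.3.** Part (a) is immediate. Let $b(w)=1$ for squared loss and $b(w)=\mathbb E\,\phi''(w^\top x,1)>0$ for logistic loss. Gaussian integration by parts gives

$$\nabla\mathbb E\,\ell(w;z)=b(w)\Sigma w-b(\theta)\Sigma\theta .$$

With $\nu_m=\lambda_m/b(w_m^\circ)$, optimality reads

$$b(w_m^\circ)\,w_m^\circ=b(\theta)(\Sigma+\nu_mI)^{-1}\Sigma\theta .$$

If $\nu_m=\nu_j$, the strictly convex population loss has equal gradients at $w_m^\circ$ and $w_j^\circ$. These points then coincide, so $\lambda_m=\lambda_j$. Hence the $\nu_m$ are distinct. In an eigenbasis of $\Sigma$, with eigenvalues $\sigma_a$, the vectors $w_m^\circ$ form the Cauchy matrix $(1/(\sigma_a+\nu_m))$ up to nonzero row and column scalings. This matrix has full column rank. ∎

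**Lemma A.1** (Submersion). *Let $\Phi(W,u)$ be $C^1$, with $\Phi(W^\circ,u^\circ)=0$ and $D_u\Phi(W^\circ,u^\circ)$ surjective. For each neighborhood $O$ of $u^\circ$, there are $c>0$ and a ball $\mathcal B$ centered at zero such that, for all $W$ near $W^\circ$ and all Borel $E\subseteq\mathcal B$,*

$$\mathrm{vol}\{u\in O:\Phi(W,u)\in E\}\ge c\,\mathrm{vol}(E).$$

*Proof.* Split $u=(u_1,u_2)$ so that $D_{u_1}\Phi$ is invertible. The map $(W,u)\mapsto(W,\Phi,u_2)$ is a local diffeomorphism with bounded Jacobian, and its image contains a product of three balls. Change variables for fixed $W$. ∎

**Lemma A.2** (Few Near-Ties). *Under Assumption 3.1, for $W\in\mathcal N$, $m\ne j$, and $\varepsilon>0$,*

$$\Pr\big[\,|F(w_j;\zeta)-F(w_m;\zeta)|\le\varepsilon(1+\|\zeta\|^2)\,\big]\le C\varepsilon .$$

*Proof.* Call the loss difference $f$. We claim that for $b\ge1$, the set $\{\|\zeta\|\le b,\ |f|\le t\}$ has base measure at most $Cte^{Cb}$.

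For logistic loss, choose $e$ of minimum norm with $w_m^\top e=0$ and $w_j^\top e=1$. Move the first feature vector along $e$. Within the ball, $f$ is monotone on each such line, with slope at least $e^{-Cb}/2$ in absolute value. Fubini's theorem gives the claim.

For squared loss, let $X$ be the $s\times d$ feature matrix. Then $f$ is affine in the labels, with gradient $X(w_m-w_j)$. The admissible labels have volume at most $Ctb^{s-1}/\|X(w_m-w_j)\|$. Integrating over $X$ gives the claim, because $1/\|v\|$ is locally integrable in $\mathbb R^s$ for $s\ge2$.

Now take $t=\varepsilon(1+b^2)$ and sum over the shells $b-1\le\|\zeta\|<b$, using the Gaussian bound on the density. ∎

In particular, winners under any fixed $W\in\mathcal N$ are almost surely unique.

## A.2 Proof of Proposition 4.2 (Localization)

Write $h_{mj}(V;\zeta)=F(v_j;\zeta)-F(v_m;\zeta)$. Call $(\zeta,m,j)$ a **regular tie** if two conditions hold under $W^\circ$:

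- Candidates $m$ and $j$ have equal loss, strictly below that of every other candidate.
- The function $h_{mj}(W^\circ;\cdot)$ has nonzero gradient at $\zeta$ in the continuous coordinates.

**Lemma A.3** (Identifiability). *Under Assumptions 3.1 and 3.2:*

*(a) If $V$ respects, relative to $W^\circ$, every scenario with a unique winner, then $V=W^\circ$.*

*(b) If $D_Vh_{mj}(W^\circ;\zeta)[\Delta]=0$ at every regular tie, then $\Delta=0$.*

*Proof.* By linear independence, the predictions $(x^\top w_m^\circ)_m$ can be chosen freely. Examples with $x=0$ affect no comparison, so we use them to pad batches.

In (a), every regular tie is a limit of scenarios won by $m$ and also of scenarios won by $j$. Hence $h_{mj}(V;\zeta)=0$ at regular ties. Each candidate is the unique winner somewhere, so $\eta>0$ forces the $v_m$ to be distinct.

**Squared loss.** Fix $m\ne j$. Consider the open set of $x$ on which $x^\top w_m^\circ<x^\top w_j^\circ$ and all other predictions are larger still. The label $y=x^\top(w_m^\circ+w_j^\circ)/2$ gives a regular tie. At this tie,

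$$2h_{mj}(V)=x^\top(v_j-v_m)\cdot x^\top(v_m+v_j-w_m^\circ-w_j^\circ),$$

$$2D_Vh_{mj}(W^\circ)[\Delta]=x^\top(w_j^\circ-w_m^\circ)\cdot x^\top(\Delta_m+\Delta_j).$$

A product of nonzero linear forms cannot vanish on an open set. Thus $v_m+v_j=w_m^\circ+w_j^\circ$ in (a), and $\Delta_m+\Delta_j=0$ in (b). For $M\ge3$, the pairwise sums determine a tuple.

**Logistic loss.** Use labels $+1$ and put $\psi(t)=\log(1+e^{-t})$. Fix $m\neq j$ and write

$$p=x^\top w_m^\circ,\qquad q=x^\top w_j^\circ,\qquad H(x)=\psi(q)-\psi(p).$$

Suppose $H(x)=H(x')$. Choose $x''$ with $H(x'')=-H(x)$ and with very negative predictions for all other candidates. Both $(x,x'')$ and $(x',x'')$ are regular ties. Therefore, in (a) and (b) respectively, the functions

$$H_V(x)=\psi(v_j^\top x)-\psi(v_m^\top x),\qquad \dot H(x)=\psi'(q)\,\Delta_j^\top x-\psi'(p)\,\Delta_m^\top x$$

are constant on each level set of $H$.

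We use two level sets. The first is $\{p=q\}$, which contains zero, so the function in question vanishes there. The second is $\mathcal C=\{H=-\log2\}$, on which $p=-\log(1+2e^{-q})$. Along $\mathcal C$, we have $p\to0$ as $q\to+\infty$, and $p-q\to-\log2$ as $q\to-\infty$.

*Part (a).* Vanishing on $\{p=q\}$ gives $v_j-v_m=\kappa(w_j^\circ-w_m^\circ)$. A single example won by $m$ shows that $\kappa>0$.

Translate a point with $p\ne q$ along any $e\perp w_m^\circ,w_j^\circ$. Since $H_V$ stays constant and $\psi'$ is strictly increasing, $v_m^\top e=0$. Hence for some scalars $a,b$,

$$v_m^\top x=ap+bq,\qquad v_j^\top x=(a-\kappa)p+(b+\kappa)q .$$

On $\mathcal C$, the constant value of $H_V$ is nonzero because $p\ne q$. As $q\to+\infty$, this value would tend to $0$ if $b>0$, and to $-\infty$ if $b<0$. Thus $b=0$. Exchanging $m$ and $j$ gives $a=\kappa$. The two ends of $\mathcal C$ now give the values $-\log2$ and $-\kappa\log2$, so $\kappa=1$.

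*Part (b).* The same translation gives $\psi'(q)\Delta_j^\top e=\psi'(p)\Delta_m^\top e$ for all $p,q$, so both inner products vanish. Write $\Delta_m^\top x=ap+bq$ and $\Delta_j^\top x=a'p+b'q$.

As $q\to+\infty$ on $\mathcal C$, we have $\dot H=(\frac12+o(1))bq+o(1)$. Thus $b=0$, and $\dot H=0$ on $\mathcal C$. By symmetry $a'=0$. Vanishing on $\{p=q\}$ gives $b'=a$. At the other end of $\mathcal C$,

$$\dot H=a\big(q\psi'(q)-p\psi'(p)\big)\to-a\log2,$$

so $a=0$. ∎

We now prove the proposition. Condition on a regular pool, and write $W=\widehat W\in\mathcal N$. All estimates below are uniform in $W$.

**Small movements are feasible.** If $\|V-W\|\le\varepsilon\le1$, each loss changes by at most $C\varepsilon(1+\|\zeta\|^2)$. All such $V$ therefore respect $\zeta$ unless

$$(1-\eta)\,\mathrm{gap}(W;\zeta)\le2C\varepsilon(1+\|\zeta\|^2).$$

By Lemma A.2 this has probability $O(\varepsilon)$. Take $\varepsilon=c/T$ with $c$ small, and use a union bound.

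**Nearby feasible tuples are within $C/T$.** By Lemma A.3(b), finitely many regular ties have gradients $\nabla_Vh_{mj}$ spanning $\mathbb R^{Md}$. Include each tie in both orders $(m,j)$ and $(j,m)$. There is then $a>0$ such that, for every $\Delta$, some chosen tie has $D_Vh_{mj}[\Delta]\le-2a\|\Delta\|$.

Choose $r>0$ and a neighborhood $O$ of each tie such that, whenever $\zeta\in O$ and $\|V-W^\circ\|\le r$, candidates $m,j$ remain the two best and $\nabla_Vh_{mj}$ changes by at most $a$. Shrink $\mathcal N$ to lie in this ball.

By Lemma A.1 and positivity of the density, after shrinking $\mathcal N$ again, each set

$$\{\zeta\in O:\ 0<h_{mj}(W;\zeta)<\varepsilon\}$$

has probability at least $c\varepsilon$ for small $\varepsilon$. Take $\varepsilon=C/T$ with $C$ large. With probability at least $1-\delta/4$, each of these finitely many sets contains a scenario.

Suppose $V$ respects these scenarios and $\|V-W^\circ\|\le r$. Choose the tie for $\Delta=V-W$ and integrate along the segment from $W$ to $V$. This gives

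$$0\le h_{mj}(V;\zeta)\le\varepsilon-a\|V-W\|.$$

**Distant tuples are infeasible.** The set $\{\|V\|\le R,\ \|V-W^\circ\|\ge r\}$ is compact. By Lemma A.3(a), each of its points violates some scenario with a unique winner under $W^\circ$. Such a violation persists under small changes of $V$, $W^\circ$, and $\zeta$. Take a finite subcover and shrink $\mathcal N$. We obtain finitely many nonempty open sets of scenarios such that one scenario from each excludes the entire compact set. All are hit with probability tending to one as $T\to\infty$. ∎

## A.3 Proof of Theorem 4.3, Parts 1 and 3 (Impossibility)

**A necessary event.** Let $B=C_1N/T$. For a nonempty set $D$, let $V_D$ be the tuple trained without $D$. Let $\mathcal A_D$ be the event that $V_D\in\mathcal N$ and

$$\sum_{i\in D}\mathrm{dis}(z_i;V_D)\le B,\qquad\Big\|\sum_{i\in D}\nabla\ell\big((V_D)_1;z_i\big)\Big\|\le B .$$

Choose $C_1$ large. By Proposition 4.2 and Lemma 4.1, outside an event of probability $\delta/2$, every deletable set $D$ satisfies $\mathcal A_D$. We bound the unconditional probabilities of these events, using that $V_D$ is independent of the examples in $D$.

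**Two one-example estimates.** For fixed $V\in\mathcal N$, $t>0$, and $g\in\mathbb R^d$, we claim that

$$\mathbb E\,e^{-t\,\mathrm{dis}(z;V)}\le Ct^{-k/2},\qquad \mathbb E\Big[e^{-t\,\mathrm{dis}(z;V)}\,\mathbf 1\{\|\nabla\ell(v_1;z)-g\|\le B\}\Big]\le Ct^{-k/2}\sqrt B.\tag4$$

Let $\Pi$ project onto the $k$-dimensional span of the vectors $v_m-v_1$. Both losses have $\phi''(p,y)\ge e^{-|p|}/4$. On $\{\|z\|\le b\}$ this gives

$$\mathrm{dis}(z;V)\ge ce^{-Cb}\|\Pi x\|^2 .$$

Integrating a Gaussian function of $\Pi x$ shows that the base-measure integral of $e^{-t\,\mathrm{dis}}$ over this ball is at most $Ce^{Cb}t^{-k/2}$.

For the second estimate, use $M<d$ to choose a unit vector $e$ orthogonal to every $v_m$. The coordinate $e^\top x$ affects neither $\Pi x$ nor $\phi'=\phi'(v_1^\top x,y)$. With all other coordinates fixed, the indicator confines it to an interval of length at most

$$\min\{2b,\ 2B/|\phi'|\}\le2\sqrt{bB/|\phi'|}.$$

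The integral of $|\phi'|^{-1/2}$ over labels $|y|\le b$ is at most $Ce^{Cb}$. For squared loss this follows from integrability of $|p-y|^{-1/2}$. For logistic loss it follows from $|\phi'|\ge e^{-Cb}/2$. Integrating the remaining coordinates gives $Ce^{Cb}t^{-k/2}\sqrt B$.

Summing both bounds over shells, against the Gaussian bound on the density, proves (4).

**Counting subsets.** Let $|D|=n$. Condition on the retained examples and apply the exponential Markov inequality. The second estimate in (4) may be used for one deleted example, conditionally on the others. We obtain

$$\Pr(\mathcal A_D)\le e^{tB}(Ct^{-k/2})^n\min\{1,\sqrt B\}.$$

Take $t=n/B$ and use $\binom Nn\le(eN/n)^n$. Put $\beta=(k+2)/2$, so that $Q^\beta=N^\beta T^{-k/2}$. Then

$$\sum_{|D|=n}\Pr(\mathcal A_D)\le\min\{1,\sqrt B\}\,(C_2Q/n)^{\beta n}.\tag5$$

**Part 1.** For $K>1$, the sum of (5) over positive integers $n\ge KC_2Q$ is at most $\sum_{n\ge1}K^{-n}=1/(K-1)$. Take $K=1+2/\delta$.

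**Part 3.** Since $n^n\ge n!$ and $\beta\ge1$, the sum of (5) over all $n\ge1$ is at most

$$\sqrt B\,\Big(\sum_{n\ge1}\frac{(C_2Q)^n}{n!}\Big)^{\beta}\le\sqrt B\,e^{\beta C_2Q}.$$

Here $B=C_1Q^{1+2/k}N^{-2/k}$. If $Q\le c\log N$ with $c<1/(k\beta C_2)$, this bound tends to zero. ∎

## A.4 Proof of Theorem 4.3, Part 2 (Matching Construction)

**Lemma A.4** (Cancellation). *Let $Y_1,\dots,Y_L$ be independent symmetric random vectors in the unit ball of $\mathbb R^{d'}$, and let $0<\varepsilon\le1$. With probability at least $1-(3L\sqrt{d'}/\varepsilon)^{d'}e^{-L/8}$, some set $I$ with $|I|>L/4$ has $\|\sum_{i\in I}Y_i\|\le\varepsilon$.*

*Proof.* Write $Y_i=s_iu_i$ with independent uniform signs $s_i$, and condition on the $u_i$. Partition $[-L,L]^{d'}$ into at most $(3L\sqrt{d'}/\varepsilon)^{d'}$ cells of diameter at most $\varepsilon$. Classify each subset $S\subseteq[L]$ by the cell containing $\sum_{i\in S}u_i$.

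Call $S$ bad if its whole class lies within Hamming distance $L/4$ of it. By Hoeffding's inequality, a class containing a bad set has at most $2^Le^{-L/8}$ members. The set $S=\{i:s_i=-1\}$ is uniform, so it is not bad with the stated probability.

Choose $S'$ in its class with $|S\triangle S'|>L/4$. Then

$$\sum_{i\in S\triangle S'}Y_i=\sum_{i\in S'}u_i-\sum_{i\in S}u_i,$$

which has norm at most $\varepsilon$. ∎

We first work with a deterministic $W\in\mathcal N$ and a radius $r\in(0,1]$. Constants do not depend on either.

**Coordinates near the agreement subspace.** Gram–Schmidt gives orthonormal coordinates, smooth in $W$, whose first $k$ axes span the differences $w_m-w_1$. In these coordinates $w_m=(u_m,\bar w)$, with a common $\bar w\in\mathbb R^{d-k}$. Write $x=(r\xi,x')$. For bounded $(\xi,x',y)$, Taylor expansion gives

$$\nabla\ell(w_m;z)=\big(r\phi'\xi,\ \ \phi'x'+r\phi''x'\xi^\top u_m\big)+O(r^2),\tag6$$

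where $\phi'$ and $\phi''$ are evaluated at $(\bar w^\top x',y)$. Up to $O(r^2)$, all $M$ gradients are therefore bounded linear images of

$$\Psi_W(\xi,x',y)=\big(\phi'x',\ \phi'\xi,\ \phi''x'\xi^\top\big).$$

**A block with zero sum.** Let $\Phi_W$ be the sum of $\Psi_W$ over a block of $J=1+2(d-k)$ examples. We construct a block at which $\Phi_{W^\circ}$ vanishes and has surjective derivative.

Give every example $\xi=0$ and $y=1$. The first has $x'=0$. For each basis vector $e_l$ of $\mathbb R^{d-k}$, include $x'=a_le_l$ and $x'=-b_le_l$, with $a_l,b_l>0$ chosen so that their values of $\phi'x'$ cancel. This is possible because $t\mapsto t\,\phi'(t\bar w_l,1)$ has nonzero derivative at zero. The block then has $\Phi_{W^\circ}=0$.

To check surjectivity, vary three groups of coordinates:

- Varying $x'$ in the first example spans the first component of $\Phi$ and leaves the others fixed.
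- Varying $\xi$ in the first example spans the second component and leaves the others fixed.
- Varying $\xi$ at $x'=a_le_l$ spans row $l$ of the third component, since $\phi''>0$. It otherwise affects only the second component.

Fix a bounded box $\mathcal K$ in the coordinates $(\xi,x',y)$ with these examples in its interior. For logistic loss, keep $y=1$. By Lemma A.1, after shrinking $\mathcal N$, the law of $\Phi_W$ on a uniform block from $\mathcal K^J$ dominates a constant multiple of the uniform law on a ball $\mathcal B$. This ball is centered at zero, and we take its radius to be at most one.

**Finding blocks in the pool.** In the coordinates $(\xi,x',y)$, the pool density is at least $cr^k$ on $\mathcal K$. Using auxiliary randomness, mark each example independently with probability $c'r^k$, in such a way that marked examples are uniform on $\mathcal K$. Group them in order into blocks of size $J$. Likewise, mark each block with constant probability, in such a way that $\Phi_W$ is uniform on $\mathcal B$ for marked blocks.

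For large $Nr^k$, two Chernoff bounds give at least $L=\lceil c''Nr^k\rceil$ marked blocks, except with probability $2e^{-cNr^k}$. Conditionally on the marks, their values are independent and symmetric.

Apply Lemma A.4 to the first $L$ marked blocks with $\varepsilon=N^{-4}$, and let $D$ be the union of the selected blocks. By (6), except with probability $N^Ce^{-cNr^k}$,

$$|D|\ge cNr^k,\qquad\max_m\Big\|\sum_{i\in D}\nabla\ell(w_m;z_i)\Big\|\le C\big(N^{-4}+Nr^{k+2}\big).\tag7$$

All examples in $D$ have bounded norm.

**Passing to the trained models.** Set $r=\kappa T^{-1/(k+2)}$ for a small constant $\kappa$. Then

$$Nr^k=\kappa^kQ,\qquad Nr^{k+2}=\kappa^{k+2}N/T.$$

Take an $N^{-4}$-net of $\mathcal N$ of size $N^{O(1)}$. If $Q/\log N$ exceeds a sufficiently large constant depending on $\kappa$, then with probability tending to one a set satisfying (7) exists for every net point.

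Use the set $D$ for the net point nearest $\widehat W$. Replacing that point by $\widehat W$ changes the sums in (7) by $O(N^{-3})$. Since $Q\ge1$ implies $T\le N^3$, inequality (2) shows that deleting $D$ moves the models by at most

$$C(\kappa^{k+2}+N^{-1})/T .$$

For small $\kappa$ and large $N$, Proposition 4.2 makes this deletion feasible. Finally, $|D|\ge c\kappa^kQ$. Running each of the three parts with failure probability $\delta/3$ completes the proof of Theorem 4.3. ∎

## A.5 Proof of Theorem 4.4 (Arbitrary Pools)

For a tuple $V$, let $E_V$ be the set of examples whose unique winner under $\widehat W$ is not the unique winner under $V$. If $\alpha$ is feasible, then $E_{W(\alpha)}$ contains no scenario.

**Feasible tuples have small error sets.** Every comparison of squared losses is the sign of a product of two linear forms in $(x,y)$. Thus $E_V$ is a fixed Boolean combination of $O(M^2)$ halfspaces, and these sets have VC dimension $O_M(d)$.

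We use the $\varepsilon$-net theorem (Blumer et al., 1989). For a class of VC dimension $v\ge1$, with probability at least $1-\delta$, a sample of $T\ge2$ i.i.d. points hits every set of probability at least $C(v\log T+\log(1/\delta))/T$. Hence all feasible designs have $\Pr(E_{W(\alpha)})\le C_M\varepsilon$.

**Small error sets locate the midpoints.** The vector with entries $p_m=x^\top(\widehat w_m-\theta)$ is Gaussian with covariance $\Gamma$. Fix $m\ne j$, and let $G$ be the event that $p_m\in[-2,-1]$, $p_j\in[1,2]$, and all other entries exceed $10$. Its probability $p_0>0$ depends only on $\Gamma$ and the pair.

Put $a=(p_m+p_j)/2$, and let $e=y-\theta^\top x$ be the noise. On $G$, candidate $m$ wins for $e\in(a-1,a)$, and candidate $j$ wins for $e\in(a,a+1)$. Under $V$, their loss difference is

$$x^\top(v_j-v_m)\,(a+g-e),\qquad g=\tfrac12x^\top(v_m+v_j-\widehat w_m-\widehat w_j).$$

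Its sign is constant for $|e-a|<\min\{1,|g|\}$. One half of this interval therefore lies in $E_V$. The interval is contained in $[-2,2]$, where the noise density is at least a constant $c_\sigma>0$.

Let $\nu$ be the standard deviation of the centered Gaussian $g$. Then $\Pr(|g|<p_0\nu/2)\le p_0/2$, so

$$\Pr(E_V)\ge c_\sigma\,\mathbb E\big[\mathbf 1_G\min\{1,|g|\}\big]\ge\frac{c_\sigma p_0}{2}\min\Big\{1,\frac{p_0\nu}{2}\Big\}.$$

For feasible designs and small $\varepsilon$, it follows that $\nu\le C\varepsilon$ for every pair. Since $M\ge3$, the pairwise sums control each model:

$$\|\Sigma^{1/2}(w_m(\alpha)-\widehat w_m)\|\le C\varepsilon .$$

Apply (3) in the coordinates $\Sigma^{1/2}w$. There the objectives are $\Lambda_\Sigma$-smooth, the distances between the full-data models are determined by $\Gamma$, and disagreement is unchanged. ∎

## A.6 Proof of Theorem 4.5 (Two Ridge Candidates)

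Ridge solutions depend on a design only through the moments $N^{-1}\sum_i\alpha_i(x_ix_i^\top,\,y_ix_i)$. Call the full-data moments $(A,b)$. With probability tending to one, $\|A^{-1}\|$ and $\|b\|$ are bounded by constants depending only on the pool law.

**Attainable moments.** Let $\chi(z)$ list the distinct entries of $xx^\top$ and $yx$. These polynomials are linearly independent, so

$$\min_{\|a\|=1}\mathbb E\,|\langle a,\chi(z)\rangle|>0 .$$

By the law of large numbers, uniformly on the sphere, $N^{-1}\sum_i|\langle a,\chi(z_i)\rangle|\ge c$ for all unit $a$, with probability tending to one. This is the support function of the convex set $\{N^{-1}\sum_ie_i\chi(z_i):|e_i|\le1\}$, which therefore contains the ball of radius $c$ about zero. Designs $\alpha_i=\rho(1+e_i)\in[0,2\rho]$ thus attain all moments within $c\rho$ of $(\rho A,\rho b)$.

**Stretching the pair.** Put $\bar\lambda=(\lambda_1+\lambda_2)/2$, $h=(\lambda_2-\lambda_1)/2$, and $H=A+\bar\lambda I$. Write $\widehat w_1=u+v$ and $\widehat w_2=u-v$. The normal equations give

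$$Hv=hu,\qquad Hu-hv=b .$$

In particular $\|v\|\le C\bar\lambda$. Set

$$A'=\rho H-\bar\lambda I,\qquad b'=\rho Hu-hv/\rho .$$

Then $(\rho H\mp hI)(u\pm v/\rho)=b'$, so these moments yield the models $u\pm v/\rho$. Moreover,

$$A'-\rho A=-(1-\rho)\bar\lambda I,\qquad b'-\rho b=-(\rho^{-1}-\rho)\,hv .$$

These differences have norm at most $C(\bar\lambda+\bar\lambda^2/\rho)$, which is below $c\rho$ for large $K$. The moments $(A',b')$ are therefore attainable. In every scenario,

$$F(u+v;\zeta)-F(u-v;\zeta)=2\sum_{(x,y)\in\zeta}(x^\top v)(x^\top u-y).$$

This expression is linear in $v$, which proves part 1.

**Rounding.** Take a vertex of the polytope of designs in $[0,1]^N$ with the same moments and the same total mass. It has $O(d^2)$ fractional coordinates. Round them down, retaining at most $2\rho N$ examples.

With probability tending to one, $\max_i\|z_i\|^2=O(\log N)$. Rounding then moves the moments, and hence the models, by $O(\log N/N)$. Before rounding, every winner led by at least its original gap. A scenario can therefore fail only if

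$$(1-\eta)\,\mathrm{gap}(\widehat W;\zeta)\le C\,\frac{\log N}{N}\,(1+\|\zeta\|^2).$$

By Lemma A.2, the probability that any scenario fails is $O(T\log N/N)=o(1)$. ∎
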